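# A SHARP THRESHOLD FOR LOCAL SENSITIVITY OF DECISION TREE ENSEMBLES AT TYPICAL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree ensemble (DTE) is *locally sensitive* at an input if moving designated features by at most $\varepsilon$ can change its prediction. Deciding this is NP-complete however small $\varepsilon>0$ is, but the known reductions choose the input together with the model. We ask how small $\varepsilon$ must be when the model is arbitrary and the input is random. We associate with each DTE a number $\rho$, the spectral radius of a matrix that records which tests share a path, and prove that at uniform inputs the threshold is $2\varepsilon\rho=1$. For every $\eta>0$, an exact algorithm runs in average polynomial time whenever $2\varepsilon\rho\le1-\eta$, for any depth and any number of features. If $2\varepsilon\rho\le1+\eta$ is allowed, no polynomial-time algorithm is correct on two thirds of the inputs of every depth-two DTE, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For DTEs with $n$ nodes and depth $h$, we obtain tractability up to radius $\Theta(1/\sqrt{nh})$ and show that this exponent is optimal. The algorithm also computes explanations within the given radius and yields a monitor with provable latency.

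## 1 INTRODUCTION

Verification questions about a decision tree ensemble are often posed near one data point, in the hope that a small neighbourhood is easier to search than the whole input space. Anonymous (2026) introduced such a question, *local sensitivity*: given a point $v$, features $\mathcal S$ and a radius $\varepsilon$, can the prediction be changed by moving only those features, each by at most $\varepsilon$? That paper proves NP-completeness and W[1]-hardness in $|\mathcal S|$ from depth two onwards. It gives polynomial algorithms for stumps and for fixed $|\mathcal S|$, and proposes a monitor that solves the problem at every input of a stream.

These results leave the benefit of locality unexplained. The hardness proof can be rescaled to any positive radius, because it packs the hard instance around one chosen point. A monitor, however, sees inputs from a distribution, and most experiments in that paper use uniformly random points. This suggests a question: *how local must the query be for every ensemble to be easy at most of its inputs?*

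We answer it with a sharp constant. Let $P_{ff'}$ count the pairs of tests on features $f\ne f'$ that share a root-to-leaf path, and let $\rho$ be the largest eigenvalue of the matrix $(\sqrt{P_{ff'}})$. Our contributions are as follows.

- For every fixed rational $\varepsilon\in(0,1/2)$, local sensitivity at uniform inputs is hard for depth-two DTEs with $\rho\le\frac1{2\varepsilon}+6$ (Theorem 2).
- For every fixed $\eta>0$, it is solvable in average polynomial time for all DTEs with $\rho\le\frac{1-\eta}{2\varepsilon}$ (Theorem 6). The result extends to correlated features with bounded conditional densities.
- In terms of size $n$ and depth $h$, the critical radius is $1/\sqrt{nh}$, up to a factor $n^{o(1)}$ (Theorem 5 and Corollary 9).
- Below the threshold, we obtain minimum contrastive explanations, minimal abductive explanations and a monitor with the same guarantee (Section 6).

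**Related Work.** Robustness verification of DTEs is NP-hard (Kantchelian et al., 2016). It is tractable for single trees and in fixed dimension (Chen et al., 2019), and for stumps (Andriushchenko & Hein, 2019). Large-spread and well-typed ensembles achieve tractability by restricting nearby thresholds in different trees (Calzavara et al., 2023; 2026). These guarantees hold at every input, for restricted models. Ours holds at most inputs and gives every model a tractable radius, wherever its thresholds lie. For ReLU networks, Soltanalian (2026) shows that verification stays hard under random noise in the parameters.

A random input acts on a DTE like a dependent percolation. The closest hardness results are those of Reichman & Shinkar (2015), who show that several NP-hard problems survive random deletions. Their blow-up reductions replace vertices by clouds and edges by complete bipartite graphs, far above the percolation threshold. We borrow the clouds but must keep them barely supercritical. Using sparse random gadgets with two states to match an algorithmic threshold follows Sly (2010), although our analysis, by supermodularity, is different.

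On the algorithmic side, Scott & Sorkin (2006) solve Max 2-CSP on subcritical Erdős–Rényi graphs. Spectral path counting is standard in percolation (Hamilton & Pryadko, 2015; Christoph et al., 2026), as is splitting a path into alternate edges to remove dependence. Dynamic programming along a depth-first search tree is also classical (Dechter & Mateescu, 2007). Our addition is a rule for choosing the tree so that the path count bounds every table. It was suggested by the tree-size estimator of Knuth (1975).

## 2 PRELIMINARIES

**Decision Tree Ensemble.** Inputs lie in $[0,1]^{\mathcal F}$, where $\mathcal F$ is the set of features. Each inner node of a decision tree carries a *test* $f<t$ with $t$ rational, and each leaf carries a rational value. For a DTE $\mathcal E$, the score $\mathcal E^{\mathsf{raw}}(x)$ is the sum of the values of the leaves that $x$ reaches. The class of $x$ is 1 if the score is nonnegative and 0 otherwise. We write $n$ for the total number of inner nodes and $h$ for the largest number of tests on a root-to-leaf path.

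**Local Sensitivity.** For $\emptyset\neq\mathcal S\subseteq\mathcal F$ and rational $\varepsilon>0$, the set $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$ consists of the inputs that agree with $v$ outside $\mathcal S$ and lie within $L_\infty$ distance $\varepsilon$ of $v$. Following Anonymous (2026), $\mathcal E$ is *locally sensitive at $v$* if both classes occur in this set. Local robustness is the negation of this property for $\mathcal S=\mathcal F$.

Their definition also allows a confidence gap. Our lower bounds use gap zero. Our algorithm finds the extreme scores in the neighbourhood, so it handles any gap given as a bound on the score.

**Computation.** We write $k=|\mathcal S|$, and $\mathrm{poly}$ for a fixed polynomial in the bit length of $(\mathcal E,\mathcal S,\varepsilon)$. Algorithms access $v$ by comparing its coordinates with rationals. A randomized reduction can simulate a uniform $v$ by drawing digits on demand.

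## 3 LOCAL SENSITIVITY AT TYPICAL INPUTS

A test $f<t$ is *open* at $v$ if it takes both truth values on $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$. This requires $f\in\mathcal S$ and $t-\varepsilon\le v(f)<t+\varepsilon$.

**Definition 1 (Spread inputs).** A random input $v$ is *$p$-spread* if, for every $r$, any $r$ tests on $r$ distinct features are all open with probability at most $p^r$.

A uniform input is $2\varepsilon$-spread. More generally, $v$ is $2\kappa\varepsilon$-spread if each coordinate in $\mathcal S$ has conditional density at most $\kappa$ given the other coordinates in $\mathcal S$.

**Definition 2 (Links).** A *link* is an unordered pair of tests, on two different features of $\mathcal S$, that occur together on some root-to-leaf path. It is *live* at $v$ if both tests are open. Let $P_{ff'}$ be the number of links between $f$ and $f'$, with $P_{ff}=0$. We write $\rho$ for the largest eigenvalue of the matrix $M=(\sqrt{P_{ff'}})_{f,f'\in\mathcal S}$.

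**Example 1.** Take one tree with root $f_1<0.5$ and children $f_2<0.3$ and $f_2<0.7$, and let $\mathcal S=\{f_1,f_2\}$. There are two links, so $\rho=\sqrt2$. At $v=(0.45,0.75)$ with $\varepsilon=0.1$, exactly one is live. An ensemble of stumps has no links, so $\rho=0$.

**Lemma 1.** The number $\rho$ is the operator norm of $M$. It is at most the largest row sum of $M$, and at most $\sqrt{2nh}$.

*Proof.* The first two claims hold for every symmetric nonnegative matrix. Each link comes from an inner node and one of its ancestors, so there are at most $nh$ links. Hence $\rho^2\le\sum_{f,f'}P_{ff'}\le2nh$. □

**Definition 3.** A class of triples $(\mathcal E,\mathcal S,\varepsilon)$ is *hard at typical inputs* if the following would imply $\mathsf{NP}\subseteq\mathsf{BPP}$: some randomized polynomial-time algorithm decides local sensitivity correctly with probability at least $2/3$, over its coins and a uniform $v$, for every triple in the class.

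## 4 HARDNESS ABOVE THE THRESHOLD

**Theorem 2.** Fix a rational $\varepsilon\in(0,1/2)$. The class of depth-two DTEs with $\mathcal S=\mathcal F$ and $\rho\le\frac1{2\varepsilon}+6$ is hard at typical inputs.

Taking $\varepsilon\le\eta/12$ gives hardness for $2\varepsilon\rho\le1+\eta$.

The reduction must build the model without knowing which tests will be open. When $\varepsilon$ is small, an open test will belong to barely more than one live link on average. We therefore represent each Boolean choice by the collective state of many features.

Put $p=2\varepsilon$ and $\Delta=\lfloor1/p\rfloor+3$. A *cloud* consists of

- a set $V$ of even size $N$;
- a multigraph $H$ on $V$, the union of $\Delta$ independent uniform perfect matchings;
- a set $O\subseteq V$ that contains each vertex independently with probability $p$.

Let $e(U)$ count the edges of $H$ inside $U$, with multiplicity, and define
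$$\varphi_\mu(U)=e(U)-\mu|U|,\qquad \mathrm{opt}(\mu)=\max_{U\subseteq O}\varphi_\mu(U).$$
An event is *overwhelming* if it fails with probability $\exp(-N^{\Omega(1)})$. Constants may depend on $\varepsilon$, and $N$ is sufficiently large. The next lemma is proved in Appendix A.

**Lemma 3.** There are rational constants $\beta,\gamma\in(0,1)$ with the following properties.

1. $\mathbb E\,\mathrm{opt}(1+\gamma)\ge\gamma N$.
2. For each $\mu\ge0$, the event $|\mathrm{opt}(\mu)-\mathbb E\,\mathrm{opt}(\mu)|\le N^{0.6}$ is overwhelming, with a failure bound independent of $\mu$.
3. With overwhelming probability, every $U\subseteq V$ with $\sqrt N\le|U|\le\beta N$ has $e(U)\le(1+\gamma/2)|U|$.

We will tune $\mu$ so that the best set only just beats the empty set. Every profitable set then nearly contains one of boundedly many fixed sets. This rigidity lets a single matching make two clouds mutually exclusive. Call $R\subseteq O$ *rich* if $\varphi_\mu(R)>\Delta\sqrt N$, and put $\tau=\beta^2/4$.

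**Lemma 4.** Suppose that the property in Lemma 3(3) holds, that $\mu\ge1+\gamma$, and that $\mathrm{opt}(\mu)\le2N^{0.8}$. Then there are fewer than $\lceil2/\beta\rceil$ sets, called *cores*, each of size greater than $\beta N$, such that every rich set $R$ satisfies $|C\setminus R|<\tau N$ for some core $C$.

*Proof.* By hypothesis,
$$\varphi_\mu(U)\le-\gamma|U|/2\qquad\text{whenever }\sqrt N\le|U|\le\beta N.\tag{1}$$
Since $\varphi_\mu(U)\le\Delta|U|/2$, a rich set has more than $\sqrt N$ elements. By (1), it has more than $\beta N$.

The function $\varphi_\mu$ is supermodular. So for $U\subseteq O$ and rich $R$,
$$\varphi_\mu(U\cap R)\ge\varphi_\mu(U)+\varphi_\mu(R)-\varphi_\mu(U\cup R)\ge\varphi_\mu(U)-2N^{0.8}.$$
Let $J=\lceil1/\tau\rceil+1$. An intersection of at most $J$ rich sets therefore has value at least $-2JN^{0.8}$. By (1), *its size is either greater than $\beta N$ or less than $N^{0.9}$*.

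To construct a core inside a rich set, let $C$ start as that set. While some rich $R$ has $|C\cap R|>\beta N$ and $|C\setminus R|\ge\tau N$, replace $C$ by $C\cap R$. There are fewer than $1/\tau$ replacements, so the final $C$ is an intersection of at most $J-1$ rich sets. It has size greater than $\beta N$, and every rich $R$ satisfies
$$|C\setminus R|<\tau N\qquad\text{or}\qquad|C\cap R|<N^{0.9}.\tag{2}$$

Now start with no cores. While some rich set satisfies the first alternative of (2) for no existing core, construct a new core inside that set. By (2), any two cores share fewer than $N^{0.9}$ elements. If we reached $\lceil2/\beta\rceil$ cores, their union would have at least $2N-O(N^{0.9})>N$ elements. So the process stops earlier. □

*Proof of Theorem 2.* We reduce from the NP-hard problem of deciding whether a graph $G$ of maximum degree three has an independent set of size $K\geq1$ (Garey et al., 1976). By adding isolated vertices and adjusting $K$, we may assume that the number $\nu\ge K$ of vertices is even and large. Set $N=\nu^{10}$.

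*Calibration.* Sample one cloud, including its set $O$, and compute its optimum $\mathrm{opt}_0$ at every point of the grid $\{1+\gamma+i/N:0\le i\le\Delta N\}$. Each computation maximizes a quadratic polynomial in 0/1 variables with nonnegative quadratic coefficients, which is a minimum cut problem (Picard & Ratliff, 1975).

Along the grid, $\mathrm{opt}_0$ is nonincreasing, drops by at most 1 per step and ends at 0. By Lemma 3, it starts above $\nu^8=N^{0.8}$ with overwhelming probability; otherwise we abort. Let $\mu$ be the last grid point with $\mathrm{opt}_0(\mu)\ge\nu^8$, and let $B=\mathrm{opt}_0(\mu)$. Then $\nu^8\le B<\nu^8+1$.

*The ensemble.* For each vertex $a$ of $G$, take a set $V_a$ of $N$ new features and sample a multigraph $H_a$ on it as above. For each edge $ab$ of $G$, sample a uniform perfect matching between $V_a$ and $V_b$, whose edges we call *cross edges*. Let $z_i$ be the indicator of $x(i)\ge1-\varepsilon$, and set
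$$\mathcal E^{\mathsf{raw}}(x)=\sum_a\Big(\sum_{ij\in H_a}z_iz_j-\mu\sum_{i\in V_a}z_i\Big)-\Delta\sum_{ij\text{ cross}}z_iz_j-\Big(K-\frac12\Big)B.$$
Each monomial is a tree of depth at most two. Each feature has one test, which belongs to at most $\Delta+3$ links. By Lemma 1, $\rho\le\Delta+3\le\frac1{2\varepsilon}+6$.

*The random input.* The test on feature $i$ is open exactly when $v(i)\in[1-2\varepsilon,1)$. Otherwise, almost surely, $z_i=0$ throughout the neighbourhood. Let $O_a$ be the set of features in $V_a$ whose test is open. Then $(V_a,H_a,O_a)$ is a cloud. As $x$ ranges over the neighbourhood, the sets $U_a=\{i\in V_a:z_i=1\}$ range over all choices of subsets $U_a\subseteq O_a$.

Apply Lemma 3 with a union bound over all $\nu+1$ clouds and all grid points. With overwhelming probability, every cloud satisfies the hypotheses of Lemma 4, and
$$|\mathrm{opt}_a(\mu)-B|\le2\nu^6\qquad\text{for all }a.$$

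Condition on such clouds and fix their cores. The cross edges are independent of these data. For an edge $ab$ and cores $C\subseteq V_a$ and $C'\subseteq V_b$, the number of cross edges between $C$ and $C'$ is hypergeometric with mean greater than $\beta^2N$. By Hoeffding's inequality, with overwhelming probability it is at least $\beta^2N/2=2\tau N$ for all $O(\nu)$ such pairs. A rich set omits fewer than $\tau N$ elements of some core, and these cross edges are disjoint. Hence *any two rich sets in adjacent clouds are joined by a cross edge*.

*Correctness.* Suppose $G$ has an independent set of size $K$. Choose optimal sets in its clouds and empty sets elsewhere. The score is at least $B/2-2\nu^7>0$. Choosing all sets empty gives a negative score. So $\mathcal E$ is locally sensitive at $v$.

Suppose $G$ has no such set, and consider sets $U_a$ that maximize the score. They contain no cross edge, since deleting one of its endpoints would lose at most $\Delta$ and gain at least $\Delta+\mu$. The vertices $a$ with $U_a$ rich are therefore independent, and there are at most $K-1$ of them. The score is at most
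$$(K-1)(B+2\nu^6)+\nu\Delta\sqrt N-\Big(K-\frac12\Big)B\le-\frac B2+2\nu^7+\Delta\nu^6<0.$$
So $\mathcal E$ is not locally sensitive at $v$.

An algorithm as in Definition 3 would thus decide the independent set instance with probability $2/3-o(1)$. □

The second lower bound concerns size and depth. It tiles the input space with copies of one hard instance.

**Theorem 5.** Given a Max-Cut instance with $m\ge2$ edges and integers $q\ge5$ and $1\le b\le q$, one can construct, in time polynomial in $m$ and $q$, a DTE with depth $h=2b$ and $n\ge q$ inner nodes such that, for $\varepsilon=2/q$ and $\mathcal S=\mathcal F$:

1. $\varepsilon^2nh=O(m\log^2m)$;
2. with probability at least $9/10$ over a uniform $v$, and at every $v$ if $b=1$, the DTE is locally sensitive if and only if the instance is positive.

Consequently, for every $\xi>0$, the class with $\varepsilon\le n^\xi/\sqrt{nh}$ is hard at typical inputs.

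*Proof.* Let the instance ask for a cut of size at least $K\ge1$ in a graph without isolated vertices. Put $\lambda=\lceil\log_2(20m)\rceil$ and $r=\min\{q-1,\lceil q\lambda/b\rceil\}$. Give each vertex $a$ its own $b$ features, let $X_a(x)$ be their maximum, and define
$$y_a=\sum_{s=1}^r(-1)^{s+1}\mathbf 1[X_a<1-s/q],\qquad \mathcal E^{\mathsf{raw}}=\sum_{\text{edges }aa'}(y_a+y_{a'}-2y_ay_{a'})-K+\frac12.$$
The value $y_a$ is 0 or 1, and it changes whenever $X_a$ crosses one of the $r$ thresholds.

Each indicator is a conjunction of $b$ tests. After expansion, every nonconstant term is a tree whose $b$ or $2b$ inner nodes form a path. Thus $q\le2br^2\le n\le4mbr^2$. Since $r\le2q\lambda/b$, we get $\varepsilon^2nh\le128m\lambda^2$.

On the neighbourhood, $X_a$ takes every value in $[0,1]$ within $\varepsilon$ of $X_a(v)$. If $X_a(v)\ge1-(r+1)/q$, some threshold lies within $1/q<\varepsilon$ of $X_a(v)$, so $y_a$ takes both values. This condition always holds when $r=q-1$, as is the case for $b=1$. Otherwise it fails with probability at most $\exp(-br/q)\le1/(20m)$.

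There are at most $2m$ vertices, so with probability at least $9/10$ every cut occurs in the neighbourhood. The empty cut has negative score, and a cut has nonnegative score exactly when its size is at least $K$. This proves the second claim. For the consequence, take $q$ to be a sufficiently large fixed power of $m$. The reduction then succeeds with probability at least $2/3-1/10>1/2$. □

**Remark.** The square root in Definition 2 cannot be replaced by a smaller power. Max-Cut is NP-hard at maximum degree three (Yannakakis, 1978). For such graphs and $b=1$, the matrix $(P_{ff'}^{\,s})$ has spectral radius at most $3q^{2s}$, which is $o(1/\varepsilon)$ for $0<s<1/2$.

## 5 AN ALGORITHM BELOW THE THRESHOLD

**Theorem 6.** Fix a rational $\eta\in(0,1)$. There is a deterministic algorithm that, on every instance, computes the maximum and minimum of $\mathcal E^{\mathsf{raw}}$ over $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$, together with points attaining them. If $v$ is $p$-spread and $p\rho\le1-\eta$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$, its running time $T$ is at most
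$$\Big(\frac{k}{\eta^2\delta}\Big)^{2/\eta}\cdot\mathrm{poly}.$$
Moreover, $\mathbb E[T^{\eta/2}]$ is polynomially bounded, so the time is polynomial on average in the sense of Levin (1986).

Let $A_{ff'}$ be the number of live links between $f$ and $f'$. The *live graph* has vertex set $\mathcal S$ and an edge wherever $A_{ff'}>0$. Enumerating regions within each of its components would be too slow. A feature can have many open tests, and components can be large below the threshold. For example, a star of $1/(4p^2)$ links has $p\rho=1/2$, yet about $1/(4p)$ of them are live when its central test is open.

We control paths instead. Put $c=1+\eta$ and $w_{ff'}=\lfloor\sqrt{A_{ff'}}\rfloor$. A *path* is a sequence $(f_0,\dots,f_\ell)$ of distinct features, with $\ell\ge0$, in which consecutive features are adjacent in the live graph. Its *weight* is $\prod_{i=1}^\ell c\,w_{f_{i-1}f_i}$, which is at least 1. Let $Z$ be the total weight of all paths.

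**Lemma 7.** If $v$ is $p$-spread and $p\rho\le1-\eta$, then $\mathbb EZ\le k/\eta^2$.

*Proof.* Fix distinct features $f_0,\dots,f_\ell$, and abbreviate $A_i=A_{f_{i-1}f_i}$ and $P_i=P_{f_{i-1}f_i}$. The pairs $\{f_{i-1},f_i\}$ with $i$ odd are disjoint. The product $\prod_{i\text{ odd}}A_i$ counts the ways to choose one live link on each of them, so its expectation is at most $\prod_{i\text{ odd}}p^2P_i$. The same holds for even $i$. By Cauchy–Schwarz,
$$\mathbb E\prod_i\sqrt{A_i}\le\Big(\mathbb E\prod_{i\text{ odd}}A_i\Big)^{1/2}\Big(\mathbb E\prod_{i\text{ even}}A_i\Big)^{1/2}\le\prod_ip\sqrt{P_i}.$$
Summing over all sequences gives
$$\mathbb EZ\le\sum_{\ell\ge0}(cp)^\ell\,\mathbf 1^{\top}M^\ell\mathbf 1\le k\sum_{\ell\ge0}(1-\eta^2)^\ell=\frac k{\eta^2}.\qquad□$$

**Choosing a search forest.** For a path $\pi$ ending at $f$, define
$$\zeta(\pi)=1+c\sum_{f'}w_{ff'}\,\zeta(\pi f'),$$
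where $f'$ ranges over the neighbours of $f$ outside $\pi$. For a one-vertex path, $\zeta$ is the total weight of the paths starting there, and so is at most $Z$. There are at most $Z$ paths, so all values of $\zeta$ can be computed in time $Z\cdot\mathrm{poly}$.

Run a depth-first search on the live graph with the following rule: *when the stack is $\pi$, move to an unvisited neighbour $f'$ that minimizes $\zeta(\pi f')$*. Let $\mathcal D_u$ be the set of descendants of $u$ in the resulting forest, including $u$.

**Lemma 8.** Let $(f_0,\dots,f_\ell)$ be the path in the forest from a root to $u=f_\ell$, and let $D_i=\sum_{f\in\mathcal D_u}A_{f_if}$ for $i<\ell$. Then $\prod_{i<\ell}(1+D_i)\le Z^{2/\eta}$.

*Proof.* Write $\pi_i=(f_0,\dots,f_i)$. Let $Y_i$ be the set of unvisited neighbours of $f_i$ just before the search moves to $f_{i+1}$, and let $W_i=\sum_{f\in Y_i}w_{f_if}\ge1$. The rule gives $\zeta(\pi_i)\ge cW_i\,\zeta(\pi_{i+1})$. Multiplying these inequalities yields $\prod_{i<\ell}cW_i\le\zeta(\pi_0)\le Z$.

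All of $\mathcal D_u$ is unvisited just before that move. Since $A_{ff'}\le w_{ff'}^2+2w_{ff'}\le3w_{ff'}^2$, we obtain
$$1+D_i\le1+3\sum_{f\in Y_i}w_{f_if}^2\le4W_i^2\le(cW_i)^{2/\eta}.$$
The last step uses $(1+\eta)^{1/\eta}\ge2$. Taking the product over $i$ proves the lemma. □

*Proof of Theorem 6.* Write the score as a sum with one term per leaf, namely the leaf value times the indicators of the test outcomes on its path. Replace each test that is not open by its constant value, and set aside the terms with no open test.

The features remaining in any one term form a clique of the live graph. Every edge joins an ancestor and a descendant in a depth-first forest, so this clique lies on one branch. Assign the term to its deepest feature.

Let $\Phi_u$ be the maximum, over the allowed values of the features in $\mathcal D_u$, of the sum of the terms assigned to $\mathcal D_u$. It is a function of the values of the proper ancestors of $u$, and
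$$\Phi_u=\max_{x(u)}\Big(\text{sum of the terms assigned to }u+\sum_{u'\text{ child of }u}\Phi_{u'}\Big).\tag{3}$$

Suppose that a test on a proper ancestor $f_i$ occurs in a term assigned to $\mathcal D_u$. Then it forms a live link with a test on a feature of $\mathcal D_u$. There are at most $D_i$ such tests on $f_i$, and they cut its range into at most $1+D_i$ intervals. The function $\Phi_u$ is constant on each product of these intervals. By Lemma 8, it is described by a table with at most $Z^{2/\eta}$ entries.

Fill the tables from the leaves upwards. For each entry, give the ancestors the left endpoints of their intervals and evaluate (3). It suffices to try for $x(u)$ the left endpoint of its range and the thresholds of its open tests. Each entry therefore takes polynomial time.

The maximum score is the sum of the constant terms and the values at the roots, and backtracking gives a maximizer. The minimum is computed in the same way. The total time is $Z^{2/\eta}\cdot\mathrm{poly}$. Lemma 7 gives the moment bound, and Markov's inequality gives the tail bound. □

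**Corollary 9.** Suppose that each coordinate of $v$ has conditional density at most $\kappa$ given the others. For every DTE, every $\mathcal S$ and every $\varepsilon\le1/(6\kappa\sqrt{nh})$, local sensitivity is decided in time $(4k/\delta)^4\cdot\mathrm{poly}$ with probability at least $1-\delta$.

*Proof.* By Lemma 1, $2\kappa\varepsilon\rho\le\sqrt2/3<1/2$. Apply Theorem 6 with $\eta=1/2$. □

## 6 APPLICATIONS TO EXPLANATION AND MONITORING

Throughout this section, inputs are $p$-spread and $p\rho\le1-\eta$.

**Explanations.** We restrict the notions of Ignatiev et al. (2020) to the neighbourhood. A set $Y\subseteq\mathcal S$ is *contrastive* if $\mathsf{Nbd}_{Y,\varepsilon}(v)$ contains both classes. It is *abductive* if $\mathsf{Nbd}_{\mathcal S\setminus Y,\varepsilon}(v)$ contains only one.

**Corollary 10.** Within the time bound of Theorem 6, one can compute a contrastive set of minimum cardinality, if one exists, and an inclusion-minimal abductive set.

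*Proof.* Add to each table an index $j$ for the number of features of $\mathcal D_u$ that differ from $v$. Add $v(u)$ to the candidates for $x(u)$, and combine the children one at a time by $(\max,+)$ convolution in $j$. With polynomial overhead, this gives the maximum score for every number of changed features, and likewise the minimum. The least $j$ that allows the other class gives a minimum contrastive set.

For the abductive set, start from $Y=\mathcal S$ and delete each feature in turn if the remainder is abductive. Supersets of abductive sets are abductive, so the result is minimal. Each of the $k$ calls works on an induced subgraph of the original live graph, whose total path weight is at most $Z$. □

**Monitoring.** The monitor of Anonymous (2026) raises an alarm at each locally sensitive input of a stream. Run the algorithm of Theorem 6 with a budget of $(k/(\eta^2\delta))^{2/\eta}\cdot\mathrm{poly}$ steps per input, and report "unknown" when the budget runs out. This monitor never gives a wrong answer, and its expected fraction of unknowns is at most $\delta$. Only the distribution of each single input matters, so the stream may have arbitrary dependence over time.

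In contrast, suppose that $2\varepsilon\rho\le1+\eta$ is allowed and the inputs are independent and uniform. By Theorem 2, no monitor with polynomial preprocessing and polynomial time per input is correct on an expected two thirds of them for every model, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 7 CONCLUSION

At typical inputs, locality does make sensitivity verification tractable, and for uniform inputs the general guarantee ends at $2\varepsilon\rho=1$. The number $\rho$ can be estimated from the trees before any input arrives.

The threshold concerns classes of models, so an individual model above it may still be easy. For instance, 100 trees of depth five have at most 9800 links, so $\rho\le140$. This covers $\varepsilon<1/280$, which is smaller than the radii in the experiments of Anonymous (2026). We have run no experiments. Two questions remain open: whether the expected running time itself can be made polynomial up to the threshold, and how much is gained by discounting links on rarely reached paths.

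## A DEFERRED PROOF

*Proof of Lemma 3.*

**(1)** Let $H'$ be the union of the first $\Delta-1$ matchings. Since $p(\Delta-2)>1$, a branching process with offspring distribution $\mathrm{Bin}(\Delta-2,p)$ survives with positive probability. Let $\theta$ be $p$ times that probability. Fix an integer $L\ge8/\theta^2$ and a rational $\gamma\in(0,\theta^2/8]$.

Let $U$ be the union of the components of $H'[O]$ with at least $L$ vertices. Exposing the ball of radius $L$ around a fixed vertex of $H'$ reveals boundedly many edges, and each reaches a previously seen vertex with probability $O(1/N)$. So with probability $1-o(1)$, this ball is a tree in which every vertex of depth less than $L$ has at least $\Delta-2$ children. Comparison with the branching process gives $\mathbb E|U|\ge(\theta-o(1))N$.

The graph $H'[U]$ has at most $N/L$ components, and hence at least $|U|-N/L$ edges. The last matching is independent of $U$. By convexity, the expected number of its edges inside $U$ is
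$$\frac{\mathbb E\binom{|U|}2}{N-1}\ge\Big(\frac{\theta^2}2-o(1)\Big)N.$$
Therefore
$$\mathbb E\,\mathrm{opt}(1+\gamma)\ge\mathbb E\,\varphi_{1+\gamma}(U)\ge\Big(\frac{\theta^2}2-\frac1L-\gamma-o(1)\Big)N\ge\gamma N.$$

**(2)** Expose the $N$ memberships in $O$ one at a time. Then expose each matching by repeatedly revealing the partner of its least unmatched vertex.

Changing one membership changes $\mathrm{opt}(\mu)$ by at most $\Delta$, because deleting a vertex from a set lowers $\varphi_\mu$ by at most $\Delta$. For two possible partners at a matching step, exchanging their names gives a bijection between the completions of the matching. Corresponding completions differ by the replacement of at most two edges, which changes $\mathrm{opt}(\mu)$ by at most 2.

The Doob martingale thus has $O(N)$ increments, each bounded by $\Delta$. By Azuma's inequality, a deviation greater than $N^{0.6}$ has probability $\exp(-\Omega(N^{0.2}))$, uniformly in $\mu\ge0$.

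**(3)** Fix $U$ with $|U|=s\le N/4$. In each matching, reveal the partners of the still unmatched vertices of $U$ one at a time. There are at most $\Delta s$ steps in all. Given the past, each step produces an edge inside $U$ with probability at most $s/(N-2s)\le2s/N$. Hence
$$\Pr[e(U)>(1+\gamma/2)s]\le2^{\Delta s}(2s/N)^{(1+\gamma/2)s}.$$
There are at most $(3N/s)^s$ sets of size $s$. The probability that one of them violates the bound is therefore at most
$$\big(3\cdot2^{\Delta+1}(2s/N)^{\gamma/2}\big)^s.$$
Choose a rational $\beta\in(0,1/4]$ so that this is at most $2^{-s}$ for all $s\le\beta N$. Summing over $\sqrt N\le s\le\beta N$ gives a failure probability of at most $2^{1-\sqrt N}$. □
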